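# THE SEMICIRCLE LAW FOR A QUEUE STEERED BY STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a discrete-time system of $K$ competing queues without routing, the mean length of one queue can be steered to a target $V$ by tossing a coin between two priority rules and tuning its bias with a projected Robbins–Monro recursion. Makowski and Shwartz proved that the bias converges a.s. in each fixed system. This paper asks how long the convergence takes in heavy traffic, when $V$ is large, and what the queue does in the meantime.

Let the system start empty and let the step sizes be $a/j$. If $V$ is a vanishing fraction of the mean backlog, then the empirical distribution of the queue length over $N$ slots, scaled by $V$, converges to the *semicircle law* on $[0,2]$ when $V^2\ll N\ll V^4$. It converges to the exponential law predicted by the ODE method when $N\gg V^4$. In the first of these phases the queue and the bias oscillate, and in a rotating frame they converge to reflected Brownian motion in a disc. If instead the mean backlog is asymptotic to $mV$ with $1<m<\infty$, then the time-averaged mean queue length is asymptotic to $m(1-e^{-1/m})V$ when $V^2\ll N\ll V^3$, and to $V$ when $N\gg V^3$.

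**Keywords:** stochastic approximations, adaptive control, heavy traffic, reflected Brownian motion.

**AMS subject classification:** 60K25, 62L20, 93E35.

## 1. INTRODUCTION

### 1.1 Stochastic approximations driven by a queue

The ODE method assumes that the state of a controlled chain reaches equilibrium before the parameter has moved appreciably. Metivier and Priouret [10] justified this by means of the Poisson equation. Makowski and Shwartz [9] carried out their program for a single-server network on a countable state space. They obtained a.s. convergence and a Certainty Equivalence Principle, and used them to implement the constrained optimal policy of Nain and Ross [11].

Later work describes the fluctuations of the iterates. Central limit theorems are available on general state spaces [2]. For constant step sizes there are Gaussian approximations with explicit rates [13, 14], as well as steady-state limits at non-differentiable fixed points [14]. In these results the model is fixed while the step size tends to zero. A heavily loaded queue relaxes slowly, and these results do not describe the period during which the step size is small, but not small enough for the queue to keep up.

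### 1.2 Steering a long queue

Consider the algorithm of [9, Section 8.2], with a large target $V$. *When does certainty equivalence take hold, and what is the law of the queue before then?*

A heuristic suggests the answer. The bias sets the drift of the queue, and the recursion integrates the deviation of the queue from $V$. Together they form an undamped oscillator whose frequency is of order $\sqrt{a_n}$, where $a_n$ is the step size. Noise changes the amplitude by order $V$ in about $V^2$ slots, which is many periods if $a_nV^4$ is large. Once in each period, the requirement that the queue be non-negative cuts the amplitude back to $V$. The phase point should therefore diffuse over a disc, and the uniform law on a disc projects onto the semicircle law.

This picture is proved below when $V$ is small compared with the total backlog and $a_nV^2\to0$. The bias is then accurate on its natural scale $1/V$ if and only if $a_nV^4\to0$. When $V$ is comparable to the backlog, the projection in the algorithm discards part of the accumulated error. In that case, again with $a_nV^2\to0$, the mean queue length is asymptotically on target if and only if $a_nV^3\to0$.

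Several ingredients are classical. Pure integral control of an integrator is undamped, and practical queue controllers include a proportional term [6]. Averaging over a fast rotation goes back to Khasminskii; see [4]. The comparison of reflected paths in Section 5 is Tanaka's monotonicity argument [12]. Explicit stationary laws are known for a different feedback, in which the drift integrates the boundary local time [1]. The limit laws and thresholds obtained here appear to be new.

### 1.3 Overview of the paper

The model is described in Section 2 and the results are stated in Section 3. Section 4 provides bounds that are uniform in $V$. The semicircle law is proved in Section 5, the convergence of the bias in Section 6, and the convergence of the cost in Section 7.

## 2. THE MODEL

### 2.1 The system and the algorithm

There are $K\ge2$ queues, all empty at time $0$, and $X_k(j)$ is the length of queue $k$ at the start of slot $j$. In each slot the server attends to one non-empty queue, if there is one. If this is queue $k$, a customer leaves with probability $\mu_k\in(0,1]$.

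The arrival vectors $A(j)$ are i.i.d. with mean $(\lambda_1,\dots,\lambda_K)$, and their components may be dependent. Customers arriving in slot $j$ are available from slot $j+1$. Arrivals, services and coin tosses use independent sources of randomness. Set
$$\rho=\sum_k\lambda_k/\mu_k,\qquad \mu=\mu_K,\qquad\lambda=\lambda_K,\qquad \eta_0=1-\lambda/\mu .$$

Fix a priority order among the first $K-1$ queues. The rule $\underline g$ places queue $K$ ahead of them, and $\overline g$ places it behind them. In each slot the policy $f^\eta$ uses $\overline g$ with probability $\eta$, and $\underline g$ otherwise. Let $J(\eta)$ be the stationary mean of $X_K$ under $f^\eta$.

The adaptive policy uses $f^{\eta(j)}$ in slot $j$, where $\eta(0)\in[0,1]$ is arbitrary and
$$\eta(j+1)=\Big[\eta(j)+a_{j+1}\big(V-X_K(j+1)\big)\Big]_0^1,\qquad a_j=aj^{-\beta}. \tag{2.1}$$
Here $[\cdot]_0^1$ is the projection on $[0,1]$, $a>0$ and $\frac12<\beta\le1$.

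If $\rho<1$ and $E|A(0)|^5<\infty$, then $J$ is continuous and increasing [9, Cor. 6.3 and Lemma 8.2]. Let $\eta^*$ solve $J(\eta^*)=V$. The purpose of (2.1) is to implement the policy $g=f^{\eta^*}$.

### 2.2 The heavy traffic regime

Limits are taken as $V\to\infty$ along a sequence, and $x\ll y$ means $x/y\to0$. The arrival law depends on $V$, while $K$, the $\mu_k$, $a$ and $\beta$ are fixed. Let $S_j$ be the total number of service slots required by the customers who arrive in slot $j$, so that $ES_j=\rho$. The following conditions are in force throughout.

**(H1):** The arrival law converges weakly and $\sup_VE|A(0)|^5<\infty$. Moreover $\rho<1$, $\rho\to1$, $\lim\lambda\in(0,\mu)$ and $s^2:=\lim\mu^2\operatorname{Var}S_0>0$.

**(H2):** $\mu(1-\rho)V\to\gamma\in[0,\infty)$, and $m:=s^2/(2\gamma)$ lies in $(1,\infty]$.

**(H3):** The system is observed over a window $\{n,\dots,n+L-1\}$, depending on $V$, such that
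$$a_nV^2\to0\qquad\text{and}\qquad V^2+n/V\ll L\ll n .$$

The first part of (H3) implies $n\gg V^2$, so that a suitable $L$ exists.

Measure the backlog in units of class $K$ customers by
$$W_j=\mu\sum_kX_k(j)/\mu_k .$$
Its stationary mean, divided by $V$, tends to $m$. The condition $m>1$ thus says that the target is below what the queue would hold under $\overline g$. Finally, set
$$\sigma^2=\lim\big[\operatorname{Var}A_K(0)+\lambda(1-\lambda)\big]>0 .$$

The average of $Y_j$ over the window is written $\langle Y_j\rangle$, and $\tau$ is a uniformly distributed slot of the window, independent of the system. The empirical law of $Y_j$ is said to converge to $\pi$ if $\langle f(Y_j)\rangle\to\int f\,d\pi$ in probability for every bounded continuous $f$.

## 3. THE RESULTS

With $i=\sqrt{-1}$, define
$$q_j=\frac{X_K(j)}V,\qquad v_j=\mu(\eta(j)-\eta_0),\qquad\omega_j=\sqrt{\mu a_j},\qquad z_j=q_j-1+i\,\frac{v_j}{\omega_jV}.$$

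**Theorem 3.1.** *Assume* (H1)–(H3) *with $m=\infty$ and $a_nV^4\to\infty$. The empirical law of $z_j$ converges to the uniform law on the unit disc. In particular, the empirical law of $q_j$ converges to the law with density*
$$\frac2\pi\sqrt{x(2-x)},\qquad0\le x\le2 .$$
*Moreover, with $k=\lfloor tV^2\rfloor$, the process*
$$t\mapsto \exp\{i(\omega_\tau+\dots+\omega_{\tau+k-1})\}\,z_{\tau+k}$$
*converges in law to stationary Brownian motion in the unit disc, with normal reflection and variance $\sigma^2/2$ in each coordinate.*

For smaller step sizes the relevant process is
$$dq=\theta\,dt+\sigma\,dB+d\Lambda,\qquad d\theta=\kappa(1-q)\,dt, \tag{3.1}$$
where $B$ is a standard Brownian motion and $\Lambda$ reflects $q$ at $0$. Put $\theta_j=Vv_j$ and $\theta^*=-\sigma^2/2$.

**Theorem 3.2.** *Assume* (H1)–(H3) *with $m=\infty$.*

*(i) The bias $\eta^*$ satisfies $\mu V(\eta^*-\eta_0)\to\theta^*$. Under $g$, the stationary law of $X_K/V$ converges to the exponential law with mean one.*

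*(ii) If $a_nV^4\to0$, the empirical law of $(q_j,\theta_j)$ converges to the product of this exponential law and the point mass at $\theta^*$.*

*(iii) If $\mu a_nV^4\to\kappa\in(0,\infty)$, it converges to the unique invariant law of (3.1), under which $\theta$ is not constant.*

*Consequently, $V(\eta(\tau)-\eta^*)\to0$ in probability if and only if $a_nV^4\to0$.*

**Theorem 3.3.** *Assume* (H1)–(H3).

*(i) If $m=\infty$, then $Eq_\tau\to1$.*

*(ii) If $m<\infty$, then $Eq_\tau\to1$ if and only if $a_nV^3\to0$.*

*(iii) If $m<\infty$ and $a_nV^3\to\infty$, then $Eq_\tau\to m(1-e^{-1/m})$.*

For $m<\infty$ only the mean of $q_\tau$ is determined here, and not its law.

**Corollary 3.4.** *Assume* (H1)–(H2) *and $a_j=a/j$.*

*If $m=\infty$, the empirical law of $q_1,\dots,q_N$ converges to the semicircle law when $V^2\ll N\ll V^4$, and to the exponential law with mean one when $N\gg V^4$.*

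*If $m<\infty$, then $N^{-1}\sum_{j\le N}Eq_j$ tends to $m(1-e^{-1/m})$ when $V^2\ll N\ll V^3$, and to $1$ when $N\gg V^3$.*

**Proof:** Fix $h>0$ and cover $[hN,N]$ by consecutive windows of length $L$, where $V^2+N/V\ll L\ll N$. The theorems apply to every choice of one window for each $V$, and hence uniformly over these windows. Now let $h\downarrow0$. For the means, use the bound $Eq_j\le C$ that follows from Lemma 4.1(iii). ■

## 4. MOMENT ESTIMATES

### 4.1 Preliminaries

The letter $C$ denotes constants that do not depend on $V$, and $V$ is taken large. Write $E_j$ for conditional expectation given the history up to $(X(j),\eta(j))$. This pair is a time-inhomogeneous Markov chain. Set $Q_j=X_K(j)$, $w_j=W_j/V$ and $b_j=\omega_j^2$.

By (2.1), $v_{j+1}$ is the projection on $[\lambda-\mu,\lambda]$ of
$$v_j+b_{j+1}V(1-q_{j+1}). \tag{4.1}$$
The drift of the queue is
$$d_j:=E_j[Q_{j+1}-Q_j]=\begin{cases}\lambda&\text{if }Q_j=0,\\ v_j&\text{if }0<Q_j<W_j,\\ \lambda-\mu&\text{if }0<Q_j=W_j.\end{cases}\tag{4.2}$$
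Thus $d_j\le v_j$ when $Q_j>0$, and $d_j\ge v_j$ when $Q_j<W_j$.

Let $\xi_{j+1}=Q_{j+1}-Q_j-d_j$. Then $|\xi_{j+1}|\le2+A_K(j)$, and
$$E_j\xi_{j+1}^2=\operatorname{Var}A_K(0)+(\lambda-v_j)(1-\lambda+v_j)\qquad\text{if }0<Q_j<W_j. \tag{4.3}$$
The increments of $W$ have bounded conditional second moments. Their conditional mean is $-\mu(1-\rho)=O(1/V)$ when $W_j>0$, and it is positive when $W_j=0$.

Define
$$\omega=\omega_n,\qquad\epsilon=\omega V+1/V,\qquad y_j=v_j/\epsilon,\qquad\delta=1/(LVb_{n+L}).$$
Condition (H3) and the form of the step sizes give
$$\omega V\to0,\qquad\epsilon\to0,\qquad1/n\le C\omega^2,\qquad\delta\le Cn/(LV)\to0. \tag{4.4}$$
Also, $\omega_j/\omega\to1$ uniformly for $n-1\le j\le n+2L$.

Three elementary facts are used repeatedly.

**(P1):** For any sequence of rvs $Y_j$, the laws of $Y_\tau$ and $Y_{\tau+k}$ are within $k/L$ in total variation.

**(P2):** If $0\le F_j\le\overline F$, then
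$$\Big|\Big\langle\frac{F_{j-1}-F_j}{b_jV}\Big\rangle\Big|\le\overline F\delta,$$
and the same bound holds with $j+1$ in place of $j$. This follows by summation by parts, since $1/b_j$ increases.

**(P3):** If $Y_j$ is adapted and $|Y_j|\le1$, then
$$E\big[\langle Y_j-E_jY_{j+k}\rangle^2\big]\le Ck/L,\qquad 1\le k\le L.$$
Indeed $|\langle Y_j-Y_{j+k}\rangle|\le2k/L$, and the rvs $Y_{j+k}-E_jY_{j+k}$ are uncorrelated at lags of $k$ or more.

### 4.2 The backlog

Assign to each customer in advance its geometric number of service slots. Let $\widehat W_j$ be the total number still required at time $j$.

**Lemma 4.1.** *(i) $EW_j^2\le Cj$ for $j\ge1$.*

*(ii) If $m=\infty$, then $w_\tau\to\infty$ in probability.*

*(iii) If $m<\infty$, then $\sup_jEw_j\le C$. The rvs $w_\tau$ are uniformly integrable and converge in law to an exponential rv with mean $m$, and $w_\tau-\mu\widehat W_\tau/V\to0$ in probability. Given $\tau$ and the history up to $\tau$, the process $\mu\widehat W_{\tau+\lfloor tV^2\rfloor}/V$ is asymptotically a reflected Brownian motion started at $w_\tau$, with drift $-\gamma$ and variance $s^2$.*

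**Proof:** The rvs $R_j=(\widehat W_j-1)^+$ satisfy Lindley's recursion $R_{j+1}=(R_j+S_j-1)^+$. Hence $R_j$ has the law of $\max_{k\le j}\sum_{l<k}(S_l-1)$. By memorylessness, the conditional mean of $\mu\widehat W_j$ given the history is $W_j$, and its conditional variance is at most $CW_j$. Doob's inequality now gives (i).

For each fixed $T$, the rv $R_\tau$ stochastically dominates $R_{\lfloor TV^2\rfloor}$. By Donsker's theorem, every limit of $\mu R_\tau/V$ therefore dominates $\sup_{t\ge0}(sB(t)-\gamma t)$. This supremum is infinite if $\gamma=0$, which gives (ii). Otherwise it is exponential with mean $m$.

Kingman's bound [8] states that $ER_j\le\operatorname{Var}S_0/(2(1-\rho))$. It gives $\limsup_V\sup_j\mu ER_j/V\le m$. The limit law is therefore exactly this exponential law, and the means converge, which yields uniform integrability. These properties pass to $w_\tau$ through the conditional mean and variance above. The last claim follows from Donsker's theorem and the continuity of the reflection map. ■

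### 4.3 Consequences of the recursion

**Lemma 4.2.** *For every $c\in[\lambda-\mu,\lambda]$,*
$$\big\langle I[v_j>c](q_j-1)\big\rangle\le\delta,\qquad\big\langle I[v_j<c](1-q_j)\big\rangle\le\delta. \tag{4.5}$$
*Moreover, $Eq_\tau\le1+CEv_\tau^++o(1)$. In particular, $Eq_\tau\le C$.*

**Proof:** Put $F_j=(v_j-c)^+$. If $v_j>c$, the projection did not move $v_j$ upwards. Hence in all cases
$$I[v_j>c](q_j-1)\le\frac{F_{j-1}-F_j}{b_jV}, \tag{4.6}$$
and (P2) gives the first inequality. The second follows in the same way from $F_j=(c-v_j)^+$.

By (4.2),
$$E_j[Q_{j+1}^2-Q_j^2]\le2Q_jv_j+E_j(Q_{j+1}-Q_j)^2. \tag{4.7}$$
Averaging over the window and using Lemma 4.1(i) gives
$$E[q_\tau v_\tau]\ge-C/V-Cn/(LV).$$
Integrating the first inequality in (4.5) over $c\in(0,\lambda)$ gives $E[q_\tau v_\tau^+]\le Ev_\tau^++\delta$. Therefore $E[q_\tau v_\tau^-]\le Ev_\tau^++o(1)$.

With $c_0=(\mu-\lambda)/2$, it follows that
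$$Eq_\tau\le E\big[q_\tau I[v_\tau>-c_0]\big]+c_0^{-1}E[q_\tau v_\tau^-]\le1+c_0^{-1}Ev_\tau^++o(1).\qquad■$$

**Lemma 4.3.** *Let $(q,w,y)$ be a limit in law of $(q_\tau,w_\tau,y_\tau)$ in $[0,\infty)\times[0,\infty]\times[-\infty,\infty]$. Then a.s. $q=0$ on $\{y=-\infty\}$, and $q=w$ on $\{y=+\infty\}$.*

**Proof:** Let $h(x)=1-e^{-x^2}$ and $\psi(y)=\min(1,y^-)$, and put $F_j=h(q_j)\psi(y_j)$. Since $h'(0)=0$, Taylor's formula and (4.1)–(4.2) give
$$E_j[F_{j+1}-F_j]\le h'(q_j)\psi(y_j)\frac{v_j}V+\frac C{V^2}+\frac{C\omega^2V}\epsilon(1+q_j).$$
Multiply by $V/\epsilon$, average over the window and take expectations. The left side is $O(V/(\epsilon L))=o(1)$. The last two terms are bounded, because $V\epsilon\ge1$ and $\omega V\le\epsilon$. Hence
$$E\big[h'(q_\tau)\,|y_\tau|\,I[y_\tau\le-1]\big]\le C,$$
which proves the first claim.

For the second, put $p_j=w_j-q_j$ and $F_j=e^{-q_j}h(p_j)\psi(-y_j)$. When $p_j>0$, the drift of $Q$ is at least $v_j$ and the drift of $W-Q$ is at most $-v_j$. When $p_j=0$, both $h(p_j)$ and $h'(p_j)$ vanish. The same computation gives
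$$E\big[e^{-q_\tau}h(p_\tau)\,y_\tau\,I[y_\tau\ge1]\big]\le C.\qquad■$$

### 4.4 An energy estimate

For a constant $D\ge1$, set
$$\Phi_j=\big(D^2\epsilon^2+v_j^2+b_jQ_j^2\big)^{1/2}.$$

**Lemma 4.4.** *For every $D\ge1$,*
$$\liminf\;E\left[\frac{v_\tau+E_\tau(Q_{\tau+1}-Q_\tau)^2/(2V)}{\Phi_\tau}\right]\ge0. \tag{4.8}$$
*If $m=\infty$, the family $(q_\tau,y_\tau)$ is tight in $\mathbb R^2$.*

**Proof:** The projection does not increase $|v|$, and $b_j$ decreases. When (4.7) is combined with the square of (4.1), the terms in $Q_jv_j$ cancel, leaving
$$E_j[\Phi_{j+1}^2-\Phi_j^2]\le b_{j+1}\Big\{2Vv_j-2v_jd_j+E_j(Q_{j+1}-Q_j)^2+b_{j+1}E_j(V-Q_{j+1})^2\Big\}.$$
Now use
$$\Phi_{j+1}-\Phi_j\le\frac{\Phi_{j+1}^2-\Phi_j^2}{2\Phi_j},\qquad\Phi_j\ge|v_j|,\qquad\Phi_j\ge\frac{\omega(V+Q_j)}C.$$
This gives
$$\frac{E_j[\Phi_{j+1}-\Phi_j]}{b_{j+1}V}\le\frac{v_j+E_j(Q_{j+1}-Q_j)^2/(2V)}{\Phi_j}+\frac CV+C\omega(1+q_j).$$
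By Lemma 4.1(i), $E\Phi_j\le C(1+\omega\sqrt n)$ for $n\le j\le n+L$. By (P2) and (4.4), the expected window average of the left side is $O(n/(LV))$. This proves (4.8).

Let $m=\infty$, and take a limit $(q,w,y)$ as in Lemma 4.3. Then $q<w=\infty$, so $y<\infty$ a.s. The second term of the numerator in (4.8) contributes at most $C/D$, with $C$ independent of $D$. Since $b_\tau Q_\tau^2\le\epsilon^2q_\tau^2$, it follows that
$$E\left[\frac{y^+}{(D^2+y^2)^{1/2}}-\frac{y^-}{(D^2+y^2+q^2)^{1/2}}\right]\ge-\frac CD,$$
where the integrand equals $-1$ at $y=-\infty$. Letting $D\to\infty$ gives $P[y=-\infty]=0$. ■

## 5. THE SEMICIRCLE LAW

### 5.1 A rotating half-plane

Assume $m=\infty$ and $\omega V^2\to\infty$. Start the chain at a deterministic slot $j_0$ of the window, from a deterministic state such that $z_{j_0}\to z\in\mathbb C$ and $w_{j_0}\to\infty$. Put
$$e_k=\exp\{i(\omega_{j_0}+\dots+\omega_{j_0+k-1})\},\qquad Z_k=e_kz_{j_0+k}.$$
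Identify $\mathbb C$ with $\mathbb R^2$, and denote the scalar product by a dot. Then
$$Z_k\cdot e_k=q_{j_0+k}-1\ge-1. \tag{5.1}$$
Thus $Z$ is confined to a half-plane which turns rapidly about the unit disc.

**Proposition 5.1.** *(i) $(|Z_{\lfloor V^2\rfloor}|-1)^+\to0$ in probability.*

*(ii) If $|z|\le1$, then $Z_{\lfloor tV^2\rfloor}$ converges in law, as a process, to the reflected Brownian motion of Theorem 3.1 started at $z$.*

**Proof:** Fix $T\ge1$ and consider $k\le TV^2$. There are four steps.

**Step 1:** Let $\zeta$ be the first $k$ for which $Q_{j_0+k}=W_{j_0+k}$. Before that time $d_j=v_j+\ell_j$, where $\ell_j=(\lambda-v_j)I[Q_j=0]$.

Let $\tilde z_{j+1}$ be the value that $z_{j+1}$ would take without the projection. Its real and imaginary parts are
$$\operatorname{Re}z_j+\omega_j\operatorname{Im}z_j+\frac{\xi_{j+1}+\ell_j}V\qquad\text{and}\qquad\frac{\omega_j}{\omega_{j+1}}\operatorname{Im}z_j-\omega_{j+1}\operatorname{Re}z_{j+1}.$$
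Since $\omega_j/\omega_{j+1}=1+O(\omega^2)$ and $\omega\le1/V$,
$$\tilde z_{j+1}=e^{-i\omega_j}\Big(z_j+\frac{\xi_{j+1}+\ell_j}V\Big)+r_{j+1},\qquad|r_{j+1}|\le\frac{C\omega}V\big(1+|z_j|+A_K(j)\big). \tag{5.2}$$
Now $|z_{j+1}|\le|\tilde z_{j+1}|$ and $\ell_j\operatorname{Re}z_j=-\ell_j$. Hence
$$E_j|z_{j+1}|^2\le|z_j|^2-\frac{2\ell_j}V+\frac C{V^2}(1+|z_j|^2). \tag{5.3}$$
Put $\Lambda_k=V^{-1}\sum_{l<k}\ell_{j_0+l}$. By (5.3), the process $(1+C/V^2)^{-k}(1+|Z_k|^2)$ stopped at $\zeta$ is a supermartingale, and $E\Lambda_{k\wedge\zeta}$ is bounded. So $\max|Z_k|$ and $\Lambda_k$ are $O_P(1)$ up to time $\zeta\wedge TV^2$.

On the other hand, Doob's inequality gives $\min_kw_{j_0+k}\ge w_{j_0}-O_P(1)$. It follows that $P[\zeta\le TV^2]\to0$. Furthermore,
$$\max|v_j|\le\omega V\max|Z_k|\to0$$
in probability. With probability tending to one, the projection is therefore never active, and the number of slots with $Q_j=0$ is $O_P(V)$.

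**Step 2:** On this event (5.2) gives
$$Z_k=Z_0+G_k+\Psi_k,\qquad\Psi_k=\sum_{l<k}e_l(\Lambda_{l+1}-\Lambda_l). \tag{5.4}$$
Here $G_k$ differs from the martingale $V^{-1}\sum_{l<k}e_l\xi_{j_0+l+1}$ by $O_P(\omega V)$, uniformly in $k$.

Since $e_{l+1}^2-e_l^2=2i\omega(1+o(1))e_l^2$, one has
$$\Big|\sum_{l<k}e_l^2\Big|\le1/\omega+o(V^2)=o(V^2).$$
By (4.3) and Step 1, the predictable covariance matrix of the martingale at $k=\lfloor tV^2\rfloor$ therefore tends in probability to $\sigma^2t/2$ times the identity. Lindeberg's condition follows from (H1). The martingale functional central limit theorem [3, Thm. 7.1.4] shows that $G_{\lfloor tV^2\rfloor}$ converges to a planar Brownian motion $\widetilde G$ with variance $\sigma^2/2$ in each coordinate.

**Step 3:** Fix $h\in(0,1)$, and let $O_h$ be the largest oscillation of $G$ over $hV^2$ slots. Work on the event $\{O_h\le1/2\}$.

Let $k_1\le k\le k_1+hV^2$, and put $Y_l=Z_l-G_l+G_{k_1}$ for $k_1\le l\le k$. The sequence $Y$ moves only when $Z_l\cdot e_l=-1$. It then moves by at most $1/V$ in the direction $e_l$, and $Y_l\cdot e_l\le-1/2$. Thus $|Y_l|$ does not increase, and
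$$|Z_k|\le|Z_{k_1}|+O_h. \tag{5.5}$$

If $k\ge hV^2$, the preceding $hV^2$ slots contain at least $h\omega V^2/8$ disjoint blocks of $\lceil7/\omega\rceil$ slots. On one of these blocks $\Lambda$ increases by at most
$$\frac{8\Lambda_{\lfloor TV^2\rfloor}}{h\omega V^2}=o_P(1).$$
Let $k_1$ be its first slot. By (5.1) and (5.4),
$$Z_{k_1}\cdot e_l\ge-1-O_h-o_P(1)$$
for all $l$ in the block. During the block $e_l$ makes a full turn, in steps of angle at most $\omega$. Hence $|Z_{k_1}|\le1+O_h+o_P(1)$, and (5.5) yields
$$\max_{hV^2\le k\le TV^2}|Z_k|\le1+2O_h+o_P(1).$$

By Step 2, $O_h$ tends to zero in probability as $V\to\infty$ and then $h\downarrow0$. This proves (i). If $|z|\le1$, then (5.5) with $k_1=0$ covers the initial slots, and
$$\max_{k\le TV^2}|Z_k|\le1+o_P(1). \tag{5.6}$$

**Step 4:** Let $|z|\le1$, and regard all sequences as step functions of $t=k/V^2$. By Skorokhod's representation along a subsequence, it may be assumed that a.s. $G\to\widetilde G$ uniformly, $\Lambda(T)$ stays bounded, and $\limsup\max|Z|\le1$.

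For every continuous driving path, the Skorokhod problem in the disc has a unique solution [12]. Write it as
$$\widetilde Z=z+\widetilde G+\widetilde\Psi,\qquad\widetilde\Psi=-\int\widetilde Z\,d\widetilde\Lambda,$$
where $|\widetilde Z|\le1$, and $\widetilde\Lambda$ is continuous, non-decreasing, and grows only when $|\widetilde Z|=1$. Then $\Psi-\widetilde\Psi=Z-\widetilde Z+o(1)$ uniformly.

At a jump of $\Psi$ in the direction $e_l$,
$$(Z(t-)-\widetilde Z(t))\cdot e_l=-1-\widetilde Z(t)\cdot e_l\le0.$$
Where $\widetilde\Lambda$ grows,
$$(Z-\widetilde Z)\cdot\widetilde Z\le|Z|-1\le o(1).$$
The squared jumps of $\Psi$ sum to at most $\Lambda(T)/V$. The chain rule for functions of bounded variation now gives
$$\sup_{t\le T}|\Psi(t)-\widetilde\Psi(t)|^2\le o(1)\big(\Lambda(T)+\widetilde\Lambda(T)\big)\to0 .$$
This proves (ii). ■

### 5.2 A proof of Theorem 3.1

Here $\epsilon\sim\omega V$. By Lemmas 4.1 and 4.4, $z_\tau$ is tight and $w_\tau\to\infty$ in probability. Proposition 5.1 holds for every convergent sequence of initial states. By the Markov property it may therefore be applied conditionally at time $\tau$. Part (i) and (P1) show that $(|z_\tau|-1)^+\to0$ in probability, so that part (ii) applies as well.

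Let $\pi$ be the uniform law on the disc. As $T\to\infty$, the law at time $T$ of reflected Brownian motion in the disc converges to $\pi$, uniformly in the starting point. Since $\pi$ is rotation invariant, every bounded Lipschitz function $f$ satisfies
$$\lim_{T\to\infty}\limsup_V\;E\Big|E_\tau f(z_{\tau+\lfloor TV^2\rfloor})-\int f\,d\pi\Big|=0 .$$
Together with (P3), this gives $\langle f(z_j)\rangle\to\int f\,d\pi$ in probability. In particular $z_\tau$ converges in law to $\pi$, and Proposition 5.1(ii) gives the statement about the process. ■

## 6. CONVERGENCE OF THE BIAS

### 6.1 The limiting diffusion

The one-dimensional reflection map is Lipschitz in the supremum norm [5]. Hence (3.1) has a unique solution, which depends continuously on the initial point and on the driving path. In particular, it defines a Feller semigroup $(P_t)$.

**Lemma 6.1.** *Let $m=\infty$ and $\omega^2V^4\to\kappa<\infty$. Start the chain at a slot $j_0$ of the window, from states for which $(q_{j_0},\theta_{j_0})$ converges and $w_{j_0}\to\infty$. Then $(q,\theta)_{j_0+\lfloor tV^2\rfloor}$ converges in law to the solution of (3.1). The same holds, with $\kappa=0$, if the bias is held constant.*

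**Proof:** Define $\zeta$ and $\Lambda$ as in Section 5, and count slots from $j_0$. Up to time $\zeta$,
$$q_k=q_0+V^{-2}\sum_{l<k}\theta_l+M_k+\Lambda_k,\qquad M_k=V^{-1}\sum_{l<k}\xi_{l+1}.$$
The sequence $\Lambda$ increases by at most $1/V$ in a slot, and only when $q=0$. It is therefore within $1/V$ of the regulator obtained by applying the reflection map to the other three terms. Unless the projection acts,
$$\theta_{k+1}-\theta_k=(\kappa+o(1))V^{-2}(1-q_{k+1}),$$
and the projection can only reduce $|\theta_{k+1}|$.

Since $\max|M_k|=O_P(1)$, Gronwall's inequality shows that $q$, $\theta$ and $\Lambda$ are $O_P(1)$ up to time $\zeta\wedge TV^2$. As in Step 1 of Section 5, it follows that $\zeta>TV^2$ and the projection is inactive, with probability tending to one. Also, $Q$ vanishes in only $O_P(V)$ slots. By (4.3), $M$ converges to $\sigma B$. The continuity of the solution map completes the proof. ■

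**Lemma 6.2.** *If $\kappa>0$, then (3.1) has at most one invariant probability law, and $\theta$ is not constant under it.*

**Proof:** Take two invariant laws, and drive solutions $(q,\theta)$ and $(q',\theta')$ by the same Brownian motion. By the Feller property and Cesàro averaging, the pair has a stationary version with the given marginals.

The quantity $H=(q-q')^2+(\theta-\theta')^2/\kappa$ satisfies
$$dH=-2q'\,d\Lambda-2q\,d\Lambda'\le0 .$$
Being stationary, $H$ is constant in time. Hence $q=q'=0$ on the support $\mathcal S$ of $d\Lambda+d\Lambda'$.

The set $\mathcal S$ is non-empty. Indeed, without reflection, $q$ sampled at multiples of $2\pi/\sqrt\kappa$ would be a centered Gaussian random walk, and would become negative. The set $\mathcal S$ has no isolated points, since $\Lambda+\Lambda'$ is continuous. It has Lebesgue measure zero, by the occupation formula for $q$. It therefore has a gap of length less than $\pi/\sqrt\kappa$.

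On this gap $x=q-q'$ solves $\ddot x=-\kappa x$ and vanishes at both ends. So $x$ and $\dot x=\theta-\theta'$ vanish on the gap, and $H=0$. The two laws coincide.

Finally, a constant $\theta$ would force $q\equiv1$, whereas $q$ has positive quadratic variation. ■

### 6.2 A proof of Theorem 3.2

Reflected Brownian motion on the half-line, with drift $\theta$ and variance $\sigma^2$, has an invariant probability law only if $\theta<0$. That law is exponential with mean $\sigma^2/(2|\theta|)=\theta^*/\theta$ [5].

**Step 1:** Consider $f^\eta$ in stationarity, with $\mu V(\eta-\eta_0)\to\theta<0$. By (4.7),
$$2|v|\,EQ_0\le E(Q_1-Q_0)^2\le C,$$
so $Q_0/V$ is tight. As in Lemma 4.1, $W_0/V\to\infty$ in probability. By Lemma 6.1, every limit law of $Q_0/V$ is invariant, and hence exponential with mean $\theta^*/\theta$.

It follows from (4.3) that $E(Q_1-Q_0)^2\to\sigma^2$. The displayed bound and Fatou's lemma then give $J(\eta)/V\to\theta^*/\theta$. Since $J$ is continuous and increasing, $\eta^*$ exists for large $V$ and $\mu V(\eta^*-\eta_0)\to\theta^*$. This proves (i).

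**Step 2:** Let $\omega^2V^4\to\kappa<\infty$. Then $V\epsilon$ is bounded, so $(q_\tau,\theta_\tau)$ is tight by Lemma 4.4. The empirical laws thus form a tight family of random measures.

For bounded continuous $f$ and $T>0$, Lemma 6.1 and (P3) give
$$\big\langle f(q_j,\theta_j)-P_Tf(q_j,\theta_j)\big\rangle\to0$$
in probability. Every limit in law $\nu$ of the empirical laws is therefore a.s. invariant for (3.1). If $\kappa>0$, Lemma 6.2 proves (iii).

**Step 3:** Let $\kappa=0$, and let $(q,\theta)$ have the law $E\nu$. By invariance, $\theta<0$ a.s., and given $\theta$ the rv $q$ is exponential with mean $\theta^*/\theta$.

Apply the first inequality in (4.5) with $c=\theta_1/V$, where $\theta_1>\theta^*$ is not an atom of $\theta$. Fatou's lemma gives
$$E\big[I[\theta>\theta_1](\theta^*/\theta-1)\big]\le0 .$$
Hence $\theta\le\theta^*$ a.s.

Since $P[0<Q_\tau<W_\tau]\to1$ and $V\epsilon\to1$, inequality (4.8) with $D=1$ becomes
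$$E\left[\frac{\theta-\theta^*}{\sqrt{1+\theta^2}}\right]\ge0 .$$
Thus $\theta=\theta^*$ a.s. This determines $\nu$ and proves (ii).

If $a_nV^4$ does not tend to zero, then either (iii) or Theorem 3.1 applies along a subsequence. In neither case does $\theta_\tau$ converge to a constant. Together with (i) and (ii), this proves the last assertion. ■

## 7. CONVERGENCE OF THE COST AND AN APPLICATION

### 7.1 A proof of Theorem 3.3

If $m=\infty$, Lemma 4.4 gives $v_\tau\to0$ in probability. Lemma 4.2 then yields $\limsup Eq_\tau\le1$. The second inequality in (4.5), with $c=\lambda$, yields $\liminf Eq_\tau\ge1$. This proves (i).

Let $m<\infty$. Since $q_\tau\le w_\tau$, the rvs $q_\tau$ are uniformly integrable. Let $(q,w,v)$ be any limit in law of $(q_\tau,w_\tau,v_\tau)$. In what follows, the levels $c$ are interior to the limiting range of $v$ and are not atoms of $v$.

Because $\epsilon\to0$, Lemma 4.3 shows that $q=0$ on $\{v<0\}$ and $q=w$ on $\{v>0\}$. The second inequality in (4.5), with $c<0$, then gives $v\ge0$ a.s.

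**Step 1:** Suppose $a_nV^3\to0$. For $k=\lfloor TV^2\rfloor$,
$$E|v_{\tau+k}-v_\tau|\le Ck\omega^2V\to0 .$$
By (P1) and Lemma 4.1(iii), the law of $(v,w)$ is invariant when $v$ is held fixed and $w$ evolves as a reflected Brownian motion. Hence $w$ is independent of $v$.

For $c>0$, the first inequality in (4.5) now reads $(m-1)P[v>c]\le0$. Therefore $v=0$ a.s. The two inequalities in (4.5), with $c<0$ and $c>0$ respectively, give $Eq=1$.

**Step 2:** Suppose $a_nV^3$ is bounded away from zero. Let $o_j^+$ and $o_j^-$ be the amounts cut off by the projection at the upper and lower endpoints, divided by $b_jV$. Then
$$1-q_j=\frac{v_j-v_{j-1}}{b_jV}+o_j^+-o_j^-,\qquad0\le o_j^-\le q_jI[v_j=\lambda-\mu].$$
By (P2), uniform integrability and $v\ge0$, it follows that $1-Eq_\tau=Eo_\tau^++o(1)$.

Choose $T$ so that $T\omega^2V^3\ge4$ for all large $V$, and let $k=\lfloor TV^2\rfloor$. Note that $W_j\le C\widehat W_j$. Stationary reflected Brownian motion stays below any given positive level during $[0,T]$ with positive probability. By Lemma 4.1(iii), the event that $w_j\le1/2$ for all $\tau\le j\le\tau+k$ thus has probability bounded away from zero.

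On this event $v_j$ rises by at least $b_jV/2$ in each slot until it reaches $\lambda$, which it does before time $\tau+k$. Hence $o^+_{\tau+k}\ge1/2$. By (P1), $\liminf Eo_\tau^+>0$, so $Eq<1$. Applied along subsequences, this completes the proof of (ii).

**Step 3:** Suppose $a_nV^3\to\infty$. Let $\chi\ge0$ be smooth with compact support in $(0,\infty)$, and put $\chi_j=\chi(w_j)$. Taylor's formula gives
$$|E_{j-1}[\chi_j-\chi_{j-1}]|\le C/V^2.$$
Multiply (4.6) by $\chi_j$, and write
$$\chi_j(F_{j-1}-F_j)=(\chi_{j-1}F_{j-1}-\chi_jF_j)+F_{j-1}(\chi_j-\chi_{j-1}).$$
After division by $b_jV$, the expected window average is at most $C\delta+C/(\omega^2V^3)$, which tends to zero. The same argument applies to $F_j=(c-v_j)^+$. Therefore
$$E\big[\chi(w)I[v>c](q-1)\big]\le0,\qquad E\big[\chi(w)I[v<c](1-q)\big]\le0. \tag{7.1}$$

Take $\chi$ supported in $(0,1)$ and $c>0$. Since $1-q\ge1-w>0$ on that support, the second inequality gives $v\ge c$ on $\{0<w<1\}$. Thus $q=w$ there.

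Take $\chi$ supported in $(1,\infty)$ and $c>0$. Since $q=w$ when $v>c$, the first inequality gives $v=0$ on $\{w>1\}$. Using (7.1) again, with $c<0$ and $c>0$ respectively, gives $E[\chi(w)(q-1)]=0$.

Consequently $E[q\mid w]=\min(w,1)$. As $w$ is exponential with mean $m$, this gives $Eq=m(1-e^{-1/m})$, and (iii) follows. ■

### 7.2 An application to constrained optimization

Take $K=2$, and consider minimizing the mean of $X_1$ subject to the mean of $X_2$ being at most $V$. The policy $g$ solves this problem [11]. Assume (H1)–(H2) with $m<\infty$, and let $a_j=a/j$.

Since $W=X_2+(\mu_2/\mu_1)X_1$, the optimal mean of $(\mu_2/\mu_1)X_1$ is asymptotic to $(m-1)V$. By Lemma 4.1 and Corollary 3.4, the adaptive policy attains this value asymptotically over horizons $N\gg V^3$. Over horizons $V^2\ll N\ll V^3$, its cost exceeds the optimum by the asymptotic factor
$$\frac{m\,e^{-1/m}}{m-1}.$$
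This factor is about $1.21$ for $m=2$, and it is unbounded as $m\downarrow1$. It does not depend on the gain constant $a$, and it persists long after the backlog has reached equilibrium.
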